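# When Is a Time-Averaged Adaptive Scheme for Two Competing Queues Self-Tuning?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voice and data packets compete for a slotted channel, and the mean data backlog is to be minimized under a bound on the mean voice backlog. Tossing a coin with the right bias is optimal. Shwartz and Makowski estimated this bias by a stochastic approximation driven by the current voice backlog. They expected a second scheme, driven by the time average of all past backlogs, to behave in the same way. It does not.

Assume that the number $|A|$ of arrivals per slot has finite variance, and that the bound lies strictly between the values given by the two static priority rules. For decreasing gains with $a_n/a_{n+1}=1+O(1/n)$, the second scheme converges in probability to the optimal bias for every such bound if and only if $E\min(n,a_n|A|^4)\to0$. It does so for every such bound and every admissible gain sequence if and only if $E|A|^4<\infty$. When $na_n\to\infty$, the resulting policy is optimal whether or not the estimates converge. The proofs view the scheme as a weakly damped oscillator and follow its energy from one busy cycle to the next.

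## 1. INTRODUCTION:

A noisy slotted channel carries voice and data, each stored in its own buffer. The controller wants to keep the data backlog small while holding the long-run mean voice backlog below a level $V$. Nain and Ross [9] showed that it suffices to toss a coin with a fixed bias $\eta^*$ whenever both buffers are occupied. This bias is hard to compute.

Shwartz and Makowski [13] proposed to learn $\eta^*$ on-line, by moving the bias in each slot in proportion to the excess of the current voice backlog over $V$. Since the constraint concerns a time average, they also wrote down a recursion in which the current backlog is replaced by its average over the whole past ([13], (4.4)). They anticipated essentially the same properties for it, but did not analyze it.

This paper asks for which gains and which traffic the averaged scheme is *self-tuning*, in the sense that its estimates converge in probability to $\eta^*$. Throughout, arrivals have finite variance, and $V$ lies strictly between the values given by the two static priority rules. The first scheme is then always self-tuning. For regular gains, the averaged scheme is self-tuning at every such level $V$ exactly when
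$$E\min(n,a_n|A|^4)\to0 .$$
When this condition fails the policy can still be optimal, and it always is if $na_n\to\infty$.

For example, let the data batches be bounded, let the voice batches have a tail of order $x^{-3}$, and take $a_n=n^{-\gamma}$.

- For $0<\gamma\le1/3$, the averaged scheme is optimal but does not learn $\eta^*$, although the first scheme does.
- For $1/3<\gamma\le2/3$, the averaged scheme converges almost surely, although the first scheme does not.

Almost sure convergence of the first scheme was studied in [8]. Related recursions average over windows in which the parameter is frozen [1], or average the iterates as well as the observations [12]. Accumulated constraint violations are used to set priorities in successive busy periods in [7].

It is known that averaging over the whole past produces a second-order equation with vanishing friction [3]. The closest stochastic results are those of Gadat, Panloup and Saadane [5]; see also [11]. They give sufficient conditions for convergence under martingale noise of finite variance, and the mixed term in the Lyapunov function of Section 6 is adapted from that line of work. Sharp relations between noise moments and gains have been found for recursions without memory [10] and with fixed momentum [6]. These concern almost sure convergence under worst-case noise. Here the noise depends on the state and need only be integrable over a busy cycle, and the criterion concerns convergence in probability for each fixed arrival law. No such criterion seems to be known for a recursion with full memory.

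The model is set up in Section 2 and the results are stated in Section 3. Section 4 collects properties of the busy cycles, and Section 5 derives an energy balance over one cycle. Sufficiency is proved in Section 6 and necessity in Section 7. Section 8 treats the costs and returns to the first scheme.

As for notation, $|x|=x^v+x^d$ for $x$ in $\mathbb N^2$, and $[x]_0^1$ is the projection of a real $x$ on $[0,1]$. Indicators are written $I[\cdot]$, and $E[Z;F]=E[Z\,I[F]]$. The letters $c$ and $C$ denote positive constants which may change from line to line but never depend on time.

## 2. MODEL AND ASSUMPTIONS:

### The queues

Let $X(n)=(X^v(n),X^d(n))$ be the backlogs at the start of slot $n=1,2,\ldots$. In each slot the controller selects a queue, using the past of the system and possibly randomization. The first packet of that queue leaves with probability $\mu^v$ or $\mu^d$, according to its type. A batch $A(n)$ then arrives.

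The batches are i.i.d. copies of an $\mathbb N^2$-valued vector $A=(A^v,A^d)$ with mean $(\lambda^v,\lambda^d)$, whose two components may be dependent. The initial state, the batches and the transmission outcomes are independent.

### The constrained problem

For a policy $\pi$, let
$$J^v(\pi)=\limsup_n\frac1nE^\pi\sum_{i=1}^nX^v(i),$$
and define $J^d(\pi)$ likewise. Problem $(P_V)$ is to minimize $J^d(\pi)$ subject to $J^v(\pi)\le V$.

Using the *bias* $\eta$ in a slot means serving voice with probability $\eta$ if both queues are occupied, and otherwise serving the occupied queue. Let $f^\eta$ be the policy with constant bias $\eta$, and put $J(\eta)=J^v(f^\eta)$. The following assumptions are in force throughout.

**(R1):** $\lambda^v,\lambda^d>0$ and $\rho:=\lambda^v/\mu^v+\lambda^d/\mu^d<1$.

**(R2):** $E|A|^2<\infty$ and $E|X(1)|^2<\infty$.

**(R3):** $J(1)<V<J(0)$.

**(R4):** The gains satisfy $0<a_n\downarrow0$ and $\sum_na_n=\infty$.

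These are the assumptions of [13], with the two extreme values of $V$ excluded.

**Theorem 2.1** ([9]; see [13], Thm. 3.1). *There is a bias $\eta^*$ with $J(\eta^*)=V$ such that $f^{\eta^*}$ solves $(P_V)$.*

By Lemma 4.2 below, $\eta^*$ is unique and lies in $(0,1)$.

## 3. TWO ADAPTIVE SCHEMES AND THE MAIN RESULTS:

The *instantaneous* scheme of [13] uses in slot $n$ the bias $\eta(n)$ given by
$$\eta(n+1)=\big[\eta(n)+a_n(X^v(n+1)-V)\big]_0^1. \tag{3.1}$$
The *averaged* scheme is
$$\eta(n+1)=\Big[\eta(n)+a_n\Big(\frac1{n+1}\sum_{i=1}^{n+1}X^v(i)-V\Big)\Big]_0^1. \tag{3.2}$$
In both cases $\eta(1)$ is any point of $[0,1]$. Except in Proposition 8.1, $\eta(n)$ refers to (3.2), and the associated policy is denoted by $\beta$. The decisive condition is
$$\lim_{n\to\infty}E\min\big(n,\,a_n|A|^4\big)=0. \tag{3.3}$$

**Theorem 3.1.** *Under (R1)–(R4) and (3.3), $\eta(n)\to\eta^*$ in probability. If $\sum_nn^{-1}E\min(n,a_n|A|^4)<\infty$, then (3.3) holds and the convergence is almost sure.*

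The proof is given in Section 6. For the converse, call the gains *regular* if $a_n/a_{n+1}=1+O(1/n)$. Large batches must also be able to build up the voice queue, and either of the following conditions ensures this.

**(D1):** $\eta^*\mu^v<\lambda^v$.

**(D2):** For some $c_0$ in $(0,1/2]$ and all large $x$,
$$E\big[|A|^4;\ |A|\le x,\ A^v\ge c_0|A|\big]\ge c_0\,E\big[|A|^4;\ |A|\le x\big].$$

Under (D1), voice accumulates while the data queue is backlogged. This is the induced burstiness known from generalized processor sharing [2]. For any traffic, (D1) holds when $V$ is close to $J(0)$. Condition (D2) does not involve $V$. It holds, for instance, if $E(A^d)^4<\infty$ or if $(A^v,A^d)$ is exchangeable.

**Theorem 3.2.** *Assume (R1)–(R4), regular gains, and (D1) or (D2). If $\eta(n)\to\eta^*$ in probability, then (3.3) holds.*

The proof is given in Section 7.

**Corollary 3.3.** *Assume (R1), (R2) and $J(1)<J(0)$.*

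*(1): For regular gains satisfying (R4), the averaged scheme is self-tuning for every $V$ in $(J(1),J(0))$ if and only if (3.3) holds.*

*(2): It is self-tuning for every such $V$ and all gains satisfying (R4) if and only if $E|A|^4<\infty$.*

**Proof:** Part (1) follows from the two theorems, since some level $V$ satisfies (D1). If $E|A|^4<\infty$, then (3.3) holds for all gains. Otherwise take $a_n=1/E\min(n,|A|^4)$. These gains decrease to $0$, with $a_n\ge1/n$ and $a_n/a_{n+1}\le1+1/n$. Once $a_n\le1$, the expectation in (3.3) is at least $1$. Δ

For power gains, both modes of convergence can be characterized.

**Theorem 3.4.** *Assume (R1)–(R3), and (D1) or (D2). Let $a_n=an^{-\gamma}$ with $a>0$ and $0<\gamma\le1$, and put $q=4/(1+\gamma)$. Then $\eta(n)\to\eta^*$ in probability if and only if $x^qP(|A|>x)\to0$ as $x\to\infty$, and almost surely if and only if $E|A|^q<\infty$.*

**Theorem 3.5.** *Assume (R1)–(R4). If $na_n\to\infty$, or if (3.3) holds, then $\beta$ solves $(P_V)$ and $J^v(\beta)=V$.*

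These are proved in Sections 7 and 8. By (5.2) below, (3.3) is automatic when $na_n$ is bounded. Hence Theorem 3.5 covers all power gains.

Three cases are not decided here. Necessity of (3.3) is not claimed for irregular gains, nor for an individual level $V$ at which both (D1) and (D2) fail. Optimality is not claimed when (3.3) fails and $na_n$ does not tend to infinity.

The following heuristic explains (3.3). Put
$$S(n)=\sum_{i=1}^n(X^v(i)-V),\qquad b_n=\frac{a_n}{n+1},\qquad\omega_n=\sqrt{b_n},$$
so that (3.2) reads
$$\eta(n+1)=[\eta(n)+b_nS(n+1)]_0^1. \tag{3.4}$$
The pair $(\eta,\omega S)$ moves like an oscillator of frequency of order $\omega$, which needs about $n$ slots to forget a disturbance received at time $n$. A batch of size $x$ adds about $x^2$ to $S$. It thus supplies energy of order $\min(1,b_nx^4)$, and (3.3) says that the energy supplied in $n$ slots vanishes.

## 4. BUSY CYCLES UNDER NON-IDLING POLICIES:

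All policies defined by biases can be built on one probability space. Attach to each packet the geometric number of attempts it requires, and serve each queue in order of arrival. Let $U(n)$ be independent and uniform on $(0,1)$. When both queues are occupied, serve voice if $U(n)\le\eta(n)$. By lack of memory, this gives the model of Section 2.

Let $Y(n)$ be the total requirement of the batch $A(n)$, so that $EY(n)=\rho$. The total remaining requirement obeys
$$W(n+1)=(W(n)-1)^++Y(n),$$
whatever the biases. Hence the slots $T_1<T_2<\cdots$ at which the system is empty do not depend on the biases.

Cycle $k$ consists of the slots $T_k,\ldots,T_{k+1}-1$ and has length $L_k$. The inputs of different cycles (batches, requirements and uniform variables) are i.i.d. Those of cycle $k$ are independent of the σ-field $\mathcal G_k$ generated by everything before slot $T_k$. Write $E_k=E[\,\cdot\mid\mathcal G_k]$, and let $L$ be a generic cycle length. Note that $T_k\ge k$ and $P(L=1)>0$.

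**Lemma 4.1.** *One has $\ell:=EL=1/(1-\rho)$ and $EL^2<\infty$. For $t\ge1$,*
$$E\min(L,t)^4\le C\,E\min(|A|,t)^4. \tag{4.1}$$

**Proof:** The variable $L$ is the time at which a random walk with steps $Y-1$ first reaches $-1$. It is therefore distributed as the total progeny of a branching process with offspring $Y$ [4], which gives $EL$.

Make childless every individual whose batch exceeds $t$, and let $\tilde L$ be the resulting progeny. Then $P(\tilde L\ne L)\le\ell P(|A|>t)$. Put $\tilde Y=YI[|A|\le t]$, $y_j=E\tilde Y^j$ and $m_j=E\tilde L^j$.

Expand the powers of the identity $\tilde L=1+\sum_{i\le\tilde Y}\tilde L_i$, first for finitely many generations and then in the limit. The coefficient of $m_j$ on the right is at most $\rho<1$. Since $y_2\le EY^2<\infty$, this gives in turn
$$m_2\le C,\qquad m_3\le C(1+y_3),\qquad m_4\le C(1+m_3+y_4)\le C(1+y_4),$$
uniformly in $t$. The first bound yields $EL^2<\infty$. Finally, $y_4\le CE[|A|^4;|A|\le t]$ by Minkowski's inequality, and $E\min(|A|,t)^4\ge P(A\ne0)>0$. Δ

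It follows that $T_k/k\to\ell$ a.s. The workload started from $0$ is stochastically smaller than the stationary workload, whose mean is at most $EL^2/\ell$. Also $W(n)$ exceeds it by at most $W(1)$, and $|X(n)|\le W(n)$. Thus $\{W(n)\}$ and $\{X(n)\}$ are uniformly integrable.

Within cycle $k$, $|X(n)|\le T_{k+1}-n\le L_k$. With $D=1+V$, therefore,
$$\sum_{n=T_k+1}^{T_{k+1}}|X^v(n)-V|\le DL_k^2. \tag{4.2}$$
Put $\xi_k=S(T_{k+1})-S(T_k)$. Let $\xi_k(\eta)$ be the same increment when the cycle is run with constant bias $\eta$, and let $\xi(\eta)$ be a generic copy. Define $g=V-J$.

If two runs of a cycle have the same outcomes $I[U(n)\le\eta(n)]$, they coincide. In particular,
$$P\big(\xi(\eta)\ne\xi(\eta')\mid L\big)\le L\,|\eta-\eta'|. \tag{4.3}$$

**Lemma 4.2.** *(1): If the biases used in cycle $k$ never exceed $\eta$, then $\xi_k\ge\xi_k(\eta)$. Likewise, $\xi(\eta)$ is non-increasing in $\eta$.*

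*(2): One has $E\xi(\eta)=-\ell g(\eta)$. The function $g$ is continuous, and $g(\eta')-g(\eta)\ge c(\eta'-\eta)$ for $\eta'\ge\eta$.*

**Proof:** (1): Compare two runs with ordered biases. The run with larger biases has the smaller remaining voice requirement in every slot. Indeed, a positive gap shrinks by at most one per slot. When the gap is zero the two states agree, and that run serves voice whenever the other does. Since packets are served in order, the voice backlogs are ordered as well.

(2): The identity follows from the renewal-reward theorem and uniform integrability. Continuity follows from (4.2) and (4.3).

With positive probability a cycle contains a slot in which both queues are occupied, since otherwise $J$ would be constant. The first such slot does not depend on the bias. Given that it exists, with probability $\mu^v(\eta'-\eta)$ its uniform variable lies in $(\eta,\eta']$ and the first voice packet needs just one more attempt. In that event $\xi(\eta)-\xi(\eta')\ge1$. Δ

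The next bound holds whether or not the estimates converge.

**Lemma 4.3.** *There is a tight sequence $\{Z_k\}$, with $Z_k/k\to0$ a.s., such that*
$$|S(T_k)|\le C/\omega_{T_k}+Z_k. \tag{4.4}$$

**Proof:** By (R3), there is $\kappa>0$ with $E\xi(1)\le-3\kappa$ and $E\xi(0)\ge3\kappa$. Put $\chi_j=(DL_j^2,\xi_j(0),\xi_j(1))$ and
$$Z_k^\circ=\max_{1\le i\le k}\Big\{\Big\|\sum_{j=i}^{k-1}(\chi_j-E\chi_j)\Big\|_\infty-\kappa(k-i)\Big\}.$$
The strong law gives $Z_k^\circ/k\to0$ a.s. Applied to the summands in reverse order, it gives tightness.

Let $n=T_k$ and $m=\lceil1/\omega_n\rceil$, and suppose $S(n)>m$. Let $s$ be the last slot in $[T_1,n]$ with $S(s)\le m$, or $s=T_1$ if there is none. From $s$ to $n$, every increment in (3.4) is at least $\omega_n$ before projection. Hence $\eta(j)=1$ for $s+m\le j\le n$.

Let $s$ belong to cycle $i$, and put $i'=\min(k,i+m+1)$. The cycles $i',\ldots,k-1$ are run with bias $1$, so
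$$S(n)\le m+|S(T_1)|+\sum_{j=i}^{i'-1}DL_j^2+\sum_{j=i'}^{k-1}\xi_j(1).$$
The first sum is at most $(m+1)(DEL^2+\kappa)+2Z_k^\circ+2\kappa(k-i')$. The second is at most $Z_k^\circ-2\kappa(k-i')$. This proves the upper bound with $Z_k=|S(T_1)|+3Z_k^\circ$. The lower bound is symmetric, with bias $0$. Δ

## 5. THE ENERGY BALANCE OVER ONE CYCLE:

Define
$$t_n=b_n^{-1/4},\qquad r_n=E\min(1,b_n|A|^4)=b_nE\min(|A|,t_n)^4. \tag{5.1}$$
The sequence $r_n$ is non-increasing, and (3.3) is equivalent to $nr_n\to0$. For large $n$,
$$P(L>t_n)+b_nE[L^4;L\le t_n]\le Cr_n,\qquad b_n\le Cr_n,\qquad r_n=o(\omega_n). \tag{5.2}$$
The first bound is (4.1). The last follows by dominated convergence, since $\min(\omega^{-1},\omega|A|^4)\le|A|^2$.

Discarding long cycles changes the mean drift, so the potential energy must depend on the truncation level. For $t\ge1$, put
$$\varepsilon(t)=E[L^2;L>t],\qquad g_t(\eta)=-\frac{E[\xi(\eta);L\le t]}{E[L;L\le t]},$$
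with $g_\infty=g$. By (4.2) and (4.3), the functions $g_t$ are uniformly bounded, and for $t\le t'\le\infty$,
$$|g_t-g_{t'}|\le C_0\big(\varepsilon(t)-\varepsilon(t')\big),\qquad|g_t(\eta)-g_t(\eta')|\le CE[L^3;L\le t]\,|\eta-\eta'|. \tag{5.3}$$
Let
$$G(\eta)=\int_{\eta^*}^\eta g,\qquad G_t(\eta)=\int_{\eta^*}^\eta g_t+C_0\varepsilon(t).$$
Lemma 4.2 and (5.3) give
$$c(\eta-\eta^*)^2\le G(\eta)\le(\eta-\eta^*)g(\eta),\qquad G\le G_t\le G+2C_0\varepsilon(t). \tag{5.4}$$

When a single cycle $k$ is considered, write $T$, $L$, $\xi$ and $\xi(\cdot)$ without the index. The symbols $\eta,S,b,\omega,t,r$ then denote values at slot $T$, and primes denote values at $T'=T_{k+1}$. Subscripted symbols such as $r_k$ keep their deterministic meaning, so that $r\le r_k$.

Put
$$u=\eta-\eta^*,\qquad p=\omega S,\qquad\hat p=p+\omega\xi,\qquad\Gamma=\{L\le t\}.$$
The *energy* $H$ and an intermediate value $H^+$ are
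$$H=G_t(\eta)+\tfrac12p^2,\qquad H^+=G_{t'}(\eta')+\tfrac12\hat p^2.$$
The notation $u_k,p_k,H_k$ is used when the cycle must be shown. The decrease of $b$ supplies the friction:
$$H'=H^+-\tfrac12\theta\hat p^2,\qquad\theta:=1-\frac{b'}b\ge\frac1{T+2}. \tag{5.5}$$
Finally, let $\zeta(n)=\varepsilon(t_n)+1/t_n$ and $d_k=\zeta(T_k)-\zeta(T_{k+1})$. Then $d_k\ge0$ and $\sum_{j\ge k}d_j\le\zeta(k)\to0$.

**Lemma 5.1.** *Fix $\bar p>0$. For all large $k$, the following hold on $\{|p|\le\bar p\}$, with constants depending on $\bar p$.*

*(1): On $\Gamma$, for $T\le n\le T'$,*
$$|\eta(n)-\eta|\le\omega L(|p|+D\omega L^2)\le C\omega L\le C/t. \tag{5.6}$$
*Moreover, $E_k[\omega|\xi-\xi(\eta)|;\Gamma]\le Cr$.*

*(2): On $\Gamma$,*
$$H^+=H+N+Q-\Pi+R,\qquad Q=\tfrac12\omega^2\xi^2. \tag{5.7}$$
*Here $Q\le D^2/2$, $|N|\le C|p|$ and $\Pi\ge0$. The term $\Pi$ vanishes unless $\eta$ is within $C/t$ of $0$ or $1$. Furthermore,*
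$$E_k[N;\Gamma]=0,\qquad E_k[N^2;\Gamma]\le Cp^2r,\qquad E_k[Q;\Gamma]\le Cr,$$
$$E_k[|R|;\Gamma]\le C\big(|p|+(b/r)^{1/4}\big)r+CE_kd_k. \tag{5.8}$$

**Proof:** (1): On $\Gamma$ one has $\omega L^2\le1$, and (5.6) follows from (3.4) and (4.2). Thus $\xi=\xi(\eta)$ unless one of the $L$ uniform variables falls within $C\omega L$ of $\eta$. Given $\mathcal G_k$ and $L$, this has probability at most $C\omega L^2$. Hence the expectation is at most $CbE_k[L^4;\Gamma]\le Cr$.

(2): Summing (3.4) over the cycle gives
$$\eta'-\eta=\omega Lp+w-z,\qquad|w|\le L(b-b')|S|+DbL^3,$$
where $z$ is the net amount removed by projection. On $\Gamma$,
$$L(b-b')|S|\le\bar p\,t^3(t^{-4}-t'^{-4})\le4\bar p\,(1/t-1/t')\le Cd_k.$$
By (5.6), $z>0$ is possible only if $\eta$ is within $C/t$ of $1$, and $z<0$ only if $\eta$ is within $C/t$ of $0$. Since $g(0)<0<g(1)$, it follows from (5.3) that $\Pi:=z\,g_t(\eta)\ge0$ for large $k$.

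Now (5.7) holds with $N=\omega p\,(\xi(\eta)+Lg_t(\eta))$ and
$$\begin{aligned}R={}&\big[G_{t'}(\eta')-G_t(\eta')\big]+\big[G_t(\eta')-G_t(\eta)-g_t(\eta)(\eta'-\eta)\big]\\&+g_t(\eta)w+\omega p\,(\xi-\xi(\eta)).\end{aligned}$$
The definition of $g_t$ gives $E_k[N;\Gamma]=0$. The other bounds on $N$ and $Q$ follow from $|N|\le C|p|\omega L^2$, $Q\le D^2bL^4/2$ and (5.2).

By (5.3), the first bracket in $R$ is at most $Cd_k$ in absolute value. By (5.3) and (5.6), the second is at most $CbL^2E_k[L^3;\Gamma]$. Jensen's inequality and (5.2) give
$$bE_k[L^3;\Gamma]\le Cb\,(r/b)^{3/4}=Cr\,(b/r)^{1/4}.$$
Together with the bound on $w$ and part (1), this proves (5.8). Δ

In particular, on $\{|p|\le\bar p\}$,
$$E_k[H^+-H;\Gamma]\le Cr_k+CE_kd_k. \tag{5.9}$$

## 6. CONVERGENCE OF THE ESTIMATES:

This section proves Theorem 3.1 in three steps. Assume $nr_n\to0$.

Put $e_n=\min(a_n,1/(n+1))$, so that $e_n\le\omega_n$. The series $\sum e_n$ diverges: otherwise monotonicity would give $ne_n\to0$, and hence $e_n=a_n$ eventually. Moreover,
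$$r_n\le o(e_n)+s_n\quad\text{with}\quad\sum_ns_n<\infty. \tag{6.1}$$
Indeed, $r_n=o(e_n)$ along the indices with $a_n\ge1/(n+1)$. At the other indices $r_n\le E\min(1,|A|^4/(n+1)^2)$, and these bounds sum to at most $2E|A|^2$.

Since the gains may drop abruptly, they are smoothed by setting $\bar e_n=n^{-1}\sum_{i=n+1}^{2n}e_i$. The identity $(n+1)(\bar e_{n+1}-\bar e_n)=e_{2n+1}+e_{2n+2}-e_{n+1}-\bar e_n$ and monotonicity give
$$e_{2n}\le\bar e_n\le e_n,\qquad|\bar e_{n+1}-\bar e_n|\le\frac{2e_n}{n+1}. \tag{6.2}$$

**Step 1:** *A drift inequality.* Write $e=e_T$ and $\bar e=\bar e_T$, and define
$$\Phi=H+\sigma\bar e\,uS,$$
where $\sigma>0$ is a small constant. Since $|\bar euS|\le|up|\le CH$, one has $H/2\le\Phi\le2H$ for small $\sigma$. By Lemma 4.3, there is a constant $h^*$, independent of $\sigma$, such that $P(\Phi_k\ge h^*)\to0$.

Work on $\{\Phi<h^*\}$, where $|p|\le2\sqrt{h^*}$. The increment of $\bar euS$ is
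$$(\bar e'-\bar e)u'S'+\bar e(u'-u)S'+\bar eu\xi.$$
For the first term, use (6.2), (5.6), $S'=\hat p/\omega$ and $(T+1)\omega\ge\sqrt{e(T+1)}$. On $\Gamma$,
$$\begin{aligned}\sigma|(\bar e'-\bar e)u'S'|&\le2\sigma L\sqrt{\frac e{T+1}}\,|u\hat p|+\frac{CeL^2}{T+1}\\&\le\frac{\hat p^2}{12(T+1)}+12\sigma^2eL^2u^2+\frac{CeL^2}{T+1}.\end{aligned}$$
The friction in (5.5) is at least $\hat p^2/(3(T+1))$, so a net amount $\hat p^2/(4(T+1))$ remains. For large $k$, $E_k[\hat p^2;\Gamma]\ge p^2/2-C\omega$.

For the second term, (5.6) gives $|(u'-u)S'|\le L(|p|+D\omega L^2)^2$ on $\Gamma$. Since $bL^5\le L^2/t$ there,
$$E_k[\bar e(u'-u)S';\Gamma]\le\frac{2\ell p^2}{T+1}+\frac{Ce}t.$$
For the third term, Lemma 5.1(1), (5.2) and (5.4) give
$$E_k[\bar eu\xi;\Gamma]\le-\bar e\,\ell\,ug(\eta)+Ce\big(\varepsilon(t)+r/\omega\big)\le-\bar e\,G_t(\eta)+o(e_k).$$
Here and below, $o(e_k)$ is deterministic.

Take $\sigma$ so small that $1/8-2\sigma\ell\ge\sigma/2$. Adding these estimates to (5.9) yields
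$$E_k[\Phi'-\Phi;\Gamma]\le-\sigma\bar eH+C_1\sigma^2e_kH+o(e_k)+C\Big(r_k+\frac{\omega_k}k+E_kd_k\Big), \tag{6.3}$$
where $C_1$ does not depend on $\sigma$.

**Step 2:** *The energy tends to zero in probability.* Let $\phi_k=E\min(\Phi_k,h^*)$. On $\{\Phi\ge h^*\}$ the truncated variable cannot increase. On $\{\Phi<h^*\}$ it increases by at most $(\Phi'-\Phi)I[\Gamma]+h^*I[\Gamma^c]$.

Fix an integer $M>2\ell$. With probability tending to one, $\Phi_k<h^*$ and $2T_k\le Mk$, and then $\bar e\ge e_{Mk}$. Hence (6.3), (5.2) and (6.1) imply
$$\phi_{k+1}\le\Big(1-\frac\sigma2e_{Mk}+2C_1\sigma^2e_k\Big)\phi_k+o(e_k)+s_k',\qquad\sum_ks_k'<\infty. \tag{6.4}$$
Since $e_n$ is non-increasing and at most $1/(n+1)$,
$$M\sum_{k=i}^je_{Mk}\ge\sum_{k=i}^je_k-\log M.$$
Choose $\sigma<1/(4MC_1)$. The product of the coefficients in (6.4) over $i\le k\le j$ is then at most $C\exp(-c\sum_{k=i}^je_k)$.

The sums $\sum_{i\le j}e_i\exp(-c\sum_{k=i+1}^je_k)$ are bounded in $j$, and $\sum e_k=\infty$. Iterating (6.4) therefore gives $\phi_k\to0$. Thus $H_k\to0$ in probability.

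**Step 3:** *From cycles to slots.* By (5.2), (5.5) and (5.9),
$$E_k\min(H_{k+1},1)\le\min(H_k,1)+Cr_k+CE_kd_k.$$
For $0<\delta<1$ and large $K$, optional stopping gives
$$\delta\,P\Big(\sup_{K\le k\le K'}H_k>\delta\Big)\le E\min(H_K,1)+C\sum_{k=K}^{K'}r_k+C\zeta(K). \tag{6.5}$$
The probability that $\Gamma$ fails in one of these cycles is also at most $C\sum_{k=K}^{K'}r_k$.

Take $K'=3K$, so that this sum tends to zero. By (5.4) and (5.6),
$$\max_{T_K\le n\le T_{3K}}|\eta(n)-\eta^*|\to0\quad\text{in probability.}$$
For $K=\lfloor n/(2\ell)\rfloor$, the slot $n$ lies in this range with probability tending to one. This proves the first assertion.

The summability hypothesis is equivalent to $\sum r_n<\infty$, which implies $nr_n\to0$ by monotonicity. Taking $K'=\infty$ then gives almost sure convergence. Δ

## 7. FAILURE OF CONVERGENCE:

In this section the gains are regular, and (D1) or (D2) holds. Regularity gives
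$$\frac{r_m}{r_n}\ge\frac{b_m}{b_n}\ge\Big(\frac nm\Big)^C\quad(m\ge n),\qquad\theta\le\frac{CL}T. \tag{7.1}$$
Under (D1), fix $\eta_1$ in $(\eta^*,\lambda^v/\mu^v)$, and put $\mathcal A=\mathbb N^2$ and $c_0=1/2$. Otherwise put $\eta_1=1$ and $\mathcal A=\{x:x^v\ge c_0|x|\}$, with $c_0$ from (D2).

The first lemma shows that a large batch produces a large increment of $S$. The second shows that a large value of $S$ moves the bias.

**Lemma 7.1.** *There are constants $c,\Lambda,x_0>0$ such that, for $x$ in $\mathcal A$ with $|x|\ge x_0$,*
$$P\big(\xi_k(\eta_1)\ge c|x|^2,\ L_k\le\Lambda|x|\ \big|\ A(T_k)=x\big)\ge\tfrac12.$$

**Proof:** The conditional mean of $L_k$ is at most $C|x|$. Hence $L_k\le\Lambda|x|$ with probability at least $3/4$, for large $\Lambda$. Now $\xi_k(\eta_1)$ is the sum of the voice backlogs over the cycle, minus $VL_k$. It therefore suffices to show that this sum exceeds $c|x|^2$ with probability tending to one.

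If $x^v\ge c_0|x|$, the sum is at least $(x^v)^2/2$, because at most one packet leaves per slot. Otherwise (D1) holds and $x^d\ge|x|/2$, so the data queue is occupied during the next $x^d$ slots. In those slots the voice backlog dominates a random walk with drift $\lambda^v-\eta_1\mu^v>0$, and the strong law applies. Δ

**Lemma 7.2.** *For $\delta>0$ and $k\ge K$, put*
$$m=\Big\lfloor\frac\delta{4D\,\omega_K\,EL^2}\Big\rfloor,\qquad F_k=\Big\{D\sum_{j=k}^{k+m-1}L_j^2\le\frac\delta{2\omega_K}\Big\}.$$
*Then $P(F_k\mid\mathcal G_k)\ge1/2$. There is $\delta'>0$ such that, for large $K$, one has $\max(|u_k|,|u_{k+m}|)\ge\delta'$ on the event*
$$\{|S(T_k)|\ge\delta/\omega_K\}\cap F_k\cap\{T_{k+m}\le8\ell K\}.$$

**Proof:** The first claim is Markov's inequality. On the stated event, (4.2) shows that $S(n)$ keeps its sign, with $|S(n)|\ge\delta/(2\omega_K)$, for $T_k\le n\le T_{k+m}$. By (7.1), $b_n\ge cb_K$ in this range. So for at least $m$ slots the bias moves in one direction by at least $c\delta\omega_K$ per slot, or rests at the endpoint it has reached. Since $m\omega_K\ge c\delta$ and $0<\eta^*<1$, the claim follows. Δ

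**Proof of Theorem 3.2:** Suppose that $\eta(n)\to\eta^*$ in probability, but that $nr_n$ does not tend to zero. Then $E|A|^4=\infty$, and so $b_n/r_n\to0$.

**Step 1:** *Choice of time windows.* There is $\delta_0>0$ with $nr_n\ge\delta_0$ for infinitely many $n$. Starting from such an $n$, double it as long as $r_{2n}>\frac34r_n$. Each doubling increases $nr_n$. The procedure stops, because $r_n=O(n^{-1/2})$ and $3/4>2^{-1/2}$. Hence infinitely many $n$ satisfy both $nr_n\ge\delta_0$ and $r_{2n}\le\frac34r_n$.

Since $P(|A|>t_{2n})\le r_{2n}$, these $n$ satisfy
$$b_nE\big[|A|^4;\ |A|\le t_{2n}\big]\ge r_n/4.$$
Put $K=Mn$ for a fixed integer $M\ge\max(2,3\Lambda^4)$, so that $t_K\ge\Lambda t_{2n}$. All limits below are taken along this sequence of $K$.

By (7.1), $Kr_K\ge c$. By (5.2), it follows that $K\omega_K\to\infty$. The choice of $\mathcal A$, the divergence of $E|A|^4$ and (7.1) also give, for large $K$,
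$$b_jE\big[|A|^4;\ A\in\mathcal A,\ x_0\le|A|\le t_j/\Lambda\big]\ge cr_K,\qquad K\le j\le8\ell K. \tag{7.2}$$

**Step 2:** *The energy is small in most cycles of the window.* The event $\Omega_K=\{T_{4K}\le8\ell K\}$ has probability tending to one. On it, the slots $T_1,\ldots,T_{4K}$ are distinct and at most $8\ell K$. The assumed convergence therefore gives
$$\frac1K\sum_{k\le4K}P(|u_k|\ge\delta)\to0\qquad(\delta>0).$$
In Lemma 7.2, $m\le K$ eventually. Also $|p_k|\ge\delta$ implies $|S(T_k)|\ge\delta/\omega_K$ when $k\ge K$. Hence, for $K\le k\le3K$,
$$\tfrac12P(|p_k|\ge\delta)\le P(|u_k|\ge\delta')+P(|u_{k+m}|\ge\delta')+P(\Omega_K^c).$$
By (5.4), it follows that
$$\frac1K\sum_{k=K}^{3K}E\min\big(\sqrt{H_k},1\big)\to0. \tag{7.3}$$

**Step 3:** *Small energies have positive drift.* Let $h=\frac12\min(G(0),G(1))$ and
$$\psi(x)=\int_0^x[1-y/h]_0^1\,dy,\qquad x\in\mathbb R.$$
This function is concave, non-decreasing and 1-Lipschitz. Its derivative is $1/h$-Lipschitz, and $\psi=h/2$ on $[h,\infty)$. The claim is that, for $K\le k\le3K$,
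$$E_k\psi(H^+)-\psi(H)\ge r_K\Big(cI[T\le8\ell K]-C\min\big(\sqrt H,1\big)-o(1)\Big)-CE_kd_k. \tag{7.4}$$
Since $H^+\ge0$, the event $\Gamma^c$ causes a loss of at most $Cr_K\psi(H)$, which (7.4) allows. Put $\bar p=D+\sqrt{2h}$, and consider two cases.

Suppose first that $|p|>\bar p$ or $G(\eta)>3h/2$. Then $H\ge h$, and also $H^+\ge h$ on $\Gamma$. Indeed, $|\hat p|\ge\sqrt{2h}$ if $|p|>\bar p$, and otherwise $G(\eta')\ge h$ by (5.6). Thus $\psi$ does not change on $\Gamma$, and (7.4) holds for large $C$.

Suppose next that $|p|\le\bar p$ and $G(\eta)\le3h/2$. Then $H$ is bounded, and $\eta$ is bounded away from $0$ and $1$, so $\Pi=0$. The Lipschitz property of $\psi'$ gives
$$\psi(H+N)\ge\psi(H)+\psi'(H)N-\frac{N^2}{2h},$$
$$\psi(H+N+Q)-\psi(H+N)\ge\psi(Q)-\frac{Q(H+|N|)}h.$$
On $\Gamma$ one has $\psi(Q)\ge cQ$ and $H+|N|\le C\sqrt H$. Lemma 5.1 and $b_n/r_n\to0$ therefore yield
$$E_k[\psi(H^+)-\psi(H);\Gamma]\ge cE_k[Q;\Gamma]-Cr_K\big(\sqrt H+o(1)\big)-CE_kd_k.$$
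By (5.4) and (5.6), there is $h_1>0$ such that, if $H\le h_1$ and $K$ is large, all biases in the cycle are at most $\eta_1$ on $\Gamma$. Then $\xi\ge\xi(\eta_1)$ on $\Gamma$ by Lemma 4.2. If also $T\le8\ell K$, Lemma 7.1 and (7.2) give $E_k[Q;\Gamma]\ge cr_K$. If $H>h_1$, the positive term in (7.4) is absorbed by enlarging $C$. This proves (7.4).

**Step 4:** *The contradiction.* Let $\psi_k=E\psi(H_k)$. By (5.5), $H'\ge(1-\theta)H^+$, so concavity gives
$$\psi(H^+)-\psi(H')\le\theta\psi(H^+)\le\theta\psi(H')+\theta^2h/2.$$
By (7.1) and the Cauchy–Schwarz inequality, the right side has mean at most $CK^{-1}\sqrt{\psi_{k+1}}+CK^{-2}$. Since $1/K\le Cr_K$, (7.4) implies
$$\psi_{k+1}-\psi_k\ge r_K\Big(c-CE\min\big(\sqrt{H_k},1\big)-C\sqrt{\psi_{k+1}}-o(1)\Big)-CEd_k.$$
By (7.3), there is $K'$ in $[2K,3K]$ with $\psi_{K'}\to0$. Sum the last inequality over $K\le k<K'$, using (7.3) and Jensen's inequality. The result is
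$$\psi_{K'}\ge Kr_K\,(c-o(1))-C\zeta(K),$$
which contradicts $Kr_K\ge c$. Δ

**Proof of Theorem 3.4:** The gains are regular, and $t_n^q/n$ tends to a positive constant. Thus $nr_n$ is comparable to
$$t_n^{q-4}\int_0^{t_n}x^3P(|A|>x)\,dx.$$
Since $q<4$, this tends to zero if and only if $x^qP(|A|>x)\to0$. The first assertion follows from Theorems 3.1 and 3.2. Also $\sum_n\min(1,b_nx^4)\le Cx^q$ for $x\ge1$, so $E|A|^q<\infty$ gives almost sure convergence by Theorem 3.1.

Now let $E|A|^q=\infty$, which forces $\gamma<1$. Then $E[|A|^q;A\in\mathcal A]=\infty$. Under (D2), this follows on multiplying its inequality by $x^{q-5}$ and integrating. Consequently,
$$\sum_kP\big(A\in\mathcal A,\ t_k/2<\Lambda|A|\le t_k\big)=\infty.$$
By Lemma 7.1 and the Borel–Cantelli lemma, almost surely $\xi_k(\eta_1)\ge c/\omega_k$ infinitely often.

On the event $\mathcal E=\{\eta(n)\to\eta^*\}$, one has $\xi_k\ge\xi_k(\eta_1)$ eventually. Since $\omega_{k+1}/\omega_k\to1$, there is $\delta>0$ such that the events $B_k=\{|S(T_k)|\ge\delta/\omega_k\}$ occur infinitely often, a.s. on $\mathcal E$.

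Apply Lemma 7.2 with $K=k$, so that $m=o(k)$. For $k\ge j$,
$$P\Big(\bigcup_{i\ge j}(B_i\cap F_i)\ \Big|\ \mathcal G_k\Big)\ge\tfrac12I[B_k].$$
By Lévy's zero-one law, $B_k\cap F_k$ occurs infinitely often, a.s. on $\mathcal E$. Also $T_{k+m}\le8\ell k$ eventually. Hence $\limsup|u_k|\ge\delta'$ a.s. on $\mathcal E$, and so $P(\mathcal E)=0$. Δ

## 8. COST ANALYSIS AND THE INSTANTANEOUS SCHEME:

**Proof of Theorem 3.5:** The first task is to show that
$$\frac1n\max_{k\le n}|S(T_k)|\to0\quad\text{in probability.} \tag{8.1}$$
If $na_n\to\infty$, then $1/\omega_n=o(n)$, and (8.1) follows from Lemma 4.3.

If (3.3) holds, then $H_k\to0$ in probability. Lemma 5.1(1), (5.2) and (4.2) give $E|\xi_k-\xi_k(\eta(T_k))|\to0$. By Lemma 4.2,
$$E|\xi_k(\eta(T_k))-\xi_k(\eta^*)|=\ell\,E|g(\eta(T_k))|\to0.$$
The variables $\xi_k(\eta^*)$ are i.i.d. with mean zero, so (8.1) follows from the strong law.

Since $\max_{k\le n}L_k^2/n\to0$ a.s., (8.1) and (4.2) give $S(n)/n\to0$ in probability. By uniform integrability, $n^{-1}E\sum_{i\le n}X^v(i)\to V$.

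By lack of memory, the identity
$$\frac{EX^v(n)}{\mu^v}+\frac{EX^d(n)}{\mu^d}=EW(n)$$
holds under both $\beta$ and $f^{\eta^*}$, with the same right side. Hence $J^d(\beta)=J^d(f^{\eta^*})$, and Theorem 2.1 completes the proof. Δ

It remains to justify the comparison with (3.1) made in the introduction. The first assertion below is Theorem 4.1 of [13]. The argument sketched there uses a uniform bound on $E|X(n)|^2$, which fails when $E|A|^3=\infty$. Since such traffic matters here, a direct proof is included.

**Proposition 8.1.** *Under (R1)–(R4), the estimates generated by (3.1) converge in probability to $\eta^*$. If $a_n=an^{-\gamma}$ with $0<\gamma<1$ and $E(A^v)^{2/\gamma}=\infty$, then almost surely they do not converge to $\eta^*$.*

**Proof:** Put $u(n)=\eta(n)-\eta^*$. The projection satisfies $(x-[x]_0^1)([x]_0^1-\eta^*)\ge0$, which gives
$$u(n+1)^2-u(n)^2\le2a_nu(n+1)\big(X^v(n+1)-V\big). \tag{8.2}$$
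Fix $m$. Start a second system empty at slot $n-m$, and run it on the same inputs with constant bias $\eta(n-m)$. Since $a_n\to0$ and the backlogs are tight, the coin outcomes of the two systems in these $m$ slots agree with probability tending to one. In that case the systems coincide from the first slot at which the original one is empty. Both backlogs at slot $n$ are at most $W(n)$, and uniform integrability gives
$$\delta_m:=\sup_{n>m}E\big[W(n);\ W(i)>0\text{ for all }n-m\le i\le n\big]\to0\quad(m\to\infty).$$
The same coupling under $f^\eta$ shows that the mean voice backlog $m$ slots after an empty start is within $\delta_m$ of $J(\eta)$, for every $\eta$. Letting $n$ and then $m$ tend to infinity yields
$$E\big[u(n)(X^v(n)-V)\big]=-E\big[u(n)g(\eta(n))\big]+o(1)\le-cEu(n)^2+o(1).$$
By (8.2), $(1+ca_n)Eu(n+1)^2\le Eu(n)^2+o(a_n)$. Since $\sum a_n=\infty$, it follows that $Eu(n)^2\to0$.

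For the second assertion, the Borel–Cantelli lemma gives $A^v(n)\ge n^{\gamma/2}$ infinitely often. After such a batch, the voice backlog is at least $n^{\gamma/2}/2$ for $\lfloor n^{\gamma/2}/2\rfloor$ slots. For large $n$, the bias then rises by at least $a/5$ or reaches $1$. Δ
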